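\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cT}{\mathcal{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\Edag}{E_{\text{dag}}}
\newcommand{\avR}{\overline{R}}
\newcommand{\nt}[1]{\langle #1\rangle}

\begin{document}

\title{Grammar-Based Tree Source Coding and Diophantine Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hucke and Lohrey compress a binary tree into a tree straight-line program and then apply a fixed enumerative binary coding. They obtain redundancy $O(\log\log n/\log n)$ for strongly dominated sources and ask whether $O(1/\log n)$ is possible. We keep their binary coding, allow an arbitrary grammar compressor, and determine the order of the best possible redundancy for the binomial source with a fixed bias $p$ (random digital search trees), which we show to be strongly dominated. On average as well as in the worst case, it is $\Theta(1/\log n)$ if $\log p/\log(1-p)$ is rational, and it is not $o(\log\log n/\log n)$ otherwise. For almost all $p$, and for all rational $p\neq 1/2$, it is $\Theta(\log\log n/\log n)$. A single linear time compressor attains the optimal order for every $p$. It also attains $O(1/\log n)$ for all monotone leaf-centric sources.
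\end{abstract}

\section{Introduction}

A grammar-based code has two components: a compressor, which turns the input into a grammar generating nothing else, and a binary coding of grammars. For strings, Kieffer and Yang \cite{KY00} proved that grammars of size $O(n/\log n)$ lead to redundancy $O(\log\log n/\log n)$ for every finite state source. They later removed the factor $\log\log n$ by means of structured grammar-based codes \cite{KY02}.

Zhang, Yang, and Kieffer \cite{ZYK14} carried the approach over to binary trees. Their encoder $\Edag$ writes down the minimal directed acyclic graph (DAG) of the input. Hucke and Lohrey \cite{HL17} (see also the journal version \cite{GHLS19}) replaced DAGs by tree straight-line programs (TSLPs) and defined a binary coding $B$ for them. Every compressor $\psi$ thus yields an encoder $E_\psi(t)=B(\psi(t))$. With the compressor from \cite{GHJLN17}, the worst-case redundancy on trees with $n$ leaves is $O(\log\log n/\log n)$ for every leaf-centric source with the strong domination property \cite[Corollary~3]{HL17}. This covers the monotone leaf-centric sources, for which the hypersuccinct code \cite{MNSW21} has the same guarantee. Hucke and Lohrey ask whether the rate in their corollary can be lowered to $O(1/\log n)$.

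We show that no choice of $\psi$ achieves this, and that the obstruction is one of the standard random tree models. In the \emph{binomial source} $P_p$ \cite{KYS09,SLW}, every internal node below the root goes to the left subtree with probability $p$, and the two subtrees are built recursively. This is the shape of a random digital search tree. Its minimal DAG has expected size $\Theta(n/\log n)$ \cite{SLW}, so \cite{ZYK14} gives average redundancy $O(\log\log n/\log n)$; see also \cite{MNSW21}. We prove that $P_p$ has the strong domination property, and we find the optimal rate for every fixed $p\in(0,1)$. Let $\|\cdot\|$ denote the distance to the nearest integer, and put
\begin{equation}\label{eq-rate}
\alpha=\frac{\log p}{\log(1-p)},\quad
\Delta_p(n)=\min_{d=1,2,\ldots}\big(d+\|d\alpha\|\log n\big),\quad
\rho_p(n)=\frac{\log (2\Delta_p(n))}{\log n}.
\end{equation}
Our results are the following.
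\begin{itemize}
\item For every compressor $\psi$, even one that knows $p$ and has unlimited running time, the \emph{average} redundancy of $E_\psi$ for $P_p$ is $\Omega(\rho_p(n))$. The same holds for $\Edag$ (Corollary~\ref{cor-lower}).
\item There is a linear time compressor $\psi_0$, independent of $p$, such that the \emph{worst-case} redundancy of $E_{\psi_0}$ for $P_p$ is $O(\rho_p(n))$. Again the same holds for $\Edag$, although every tree has positive probability (Theorem~\ref{thm-upper}).
\item For every monotone leaf-centric source, $E_{\psi_0}$ has worst-case redundancy $O(1/\log n)$ (Theorem~\ref{thm-monotone}). For the binary search tree model and the uniform distribution, no compressor achieves a smaller order.
\end{itemize}
The rate $\rho_p(n)$ is $\Theta(1/\log n)$ exactly if $\alpha$ is rational, and it is $\Theta(\log\log n/\log n)$ exactly if $\alpha$ is irrational and not a Liouville number (Corollary~\ref{cor-arith}). So the question from \cite{HL17} has a negative answer already for $p=1/3$, and a positive answer for the monotone leaf-centric class studied there.

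Our lower bounds concern grammar-based encoders and not arbitrary codes: a code designed for $P_p$ has redundancy $O(\log n/n)$. They rest on a lower bound for the empirical entropy of a grammar (Theorem~\ref{thm-entropy}), which holds for TSLPs of arbitrary rank and does not refer to $B$. The idea is as follows. A small grammar cuts a random tree into pieces of size about $\log n$. The position of a piece predicts the sizes of its subtrees up to about $\sqrt{\log n}$, but an enumerative code ignores positions. It therefore loses, for each piece, the logarithm of the number of distinguishable predictions. This number is about $\Delta_p(n)$.

For strings, Ga\'nczorz \cite{Gan18} bounds the entropy of a parsing in terms of the entropy of its phrase lengths, and constructs inputs on which all natural parsings exceed the $k$-th order entropy. The arithmetic of $\alpha$ is known to govern oscillations and error terms for digital trees \cite{FRV10} and the redundancy of classical codes for known sources \cite{DS17}. In our setting it determines the order of the redundancy of a universal code.

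\section{Preliminaries}

Logarithms are to base $2$, except for $\ln$. Throughout, $n$ is the number of leaves of the input tree and is assumed to be large. We abbreviate $m=n-1$ and $L=\log n$. Constants may depend on the source unless they are called absolute.

\subsection{Empirical entropy and descriptions}

If a tuple of length $\ell$ contains the symbol $s$ exactly $\eta(s)$ times, then its (unnormalized) \emph{empirical entropy} is $\sum_s\eta(s)\log(\ell/\eta(s))$. Terms with $\eta(s)=0$ are omitted.

A \emph{description scheme} is a prefix-free set of binary words, each of which describes one object. An object may have several descriptions or none. We use two standard consequences of Kraft's inequality. First, if $Q\geq0$ and $\sum_sQ(s)\le1$, then there is a scheme in which every $s$ with $Q(s)>0$ has a description of length $\lceil-\log Q(s)\rceil$. Second, if all entries of a tuple are described in one scheme, then the total length of these descriptions is at least the empirical entropy of the tuple. The next lemma is due to Barron \cite{Bar85}.

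\begin{lemma}\label{lem-barron}
Fix a description scheme and draw $t$ from a distribution $P$. The probability that $t$ has a description of length at most $-\log P(t)-y$ is at most $2^{-y}$.
\end{lemma}

\begin{proof}
If $u$ is such a description, then $P(t)\le2^{-y}2^{-|u|}$. Sum over these $t$ and apply Kraft's inequality.
\end{proof}

We also need a standard local estimate. Let $X$ be Poisson, or binomial with a fixed success probability in $(0,1)$, with mean $\mu\geq1$. Then
\begin{equation}\label{eq-local}
\Pr[X=j]\le O(\mu^{-1/2})\cdot\exp(-|j-\mu|/\sqrt\mu).
\end{equation}
Indeed, for $\theta=\pm\mu^{-1/2}$ we have $\Ex\,\ee^{\theta(X-\mu)}\le\exp(\mu(\ee^\theta-1-\theta))\le\ee$. The distribution proportional to $\Pr[X=j]\ee^{\theta j}$ is again Poisson or binomial, with variance $\Theta(\mu)$, so its point probabilities are $O(\mu^{-1/2})$.

\subsection{Trees and tree sources}

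A \emph{pattern} is a term over a binary symbol $f$ and constants $a$ and $x$. It is a \emph{tree} if $x$ does not occur and a \emph{context} if $x$ occurs once. Its size $|s|$ is the number of occurrences of $a$. We write $\T_n$ and $\cT_n$ for the sets of trees and contexts of size $n$. For a context $c$, the pattern $c(s)$ is obtained by substituting $s$ for $x$. Nodes are identified with words over $\{0,1\}$, where $0$ means left, and $t[v]$ is the subtree of $t$ at the node $v$.

Let $\sigma(i,j)\geq0$ for $i,j\ge1$, with $\sum_{i+j=N}\sigma(i,j)=1$ for all $N\geq2$. The associated \emph{leaf-centric source} $P$ is given by
$$
P(a)=1,\qquad P(f(s,t))=\sigma(|s|,|t|)\,P(s)\,P(t).
$$
It is a probability distribution on each $\T_n$. It is \emph{monotone} if $\sigma$ is non-increasing in both arguments. It has the \emph{strong domination property} \cite{HL17} if there is a positive function $\lambda$ on trees and contexts such that $\sum_{s\in\T_n\cup\cT_n}\lambda(s)$ is polynomially bounded and, for all trees $s,t$ and contexts $c$,
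$$
P(t)\le\lambda(t),\qquad\lambda(f(s,t))\le\lambda(s)\lambda(t),\qquad\lambda(c(t))\le\lambda(c)\lambda(t).
$$
For a prefix-free tree encoder $E$, the \emph{worst-case redundancy} $R(E,P,n)$ is the maximum of $(|E(t)|+\log P(t))/n$ over all $t\in\T_n$ with $P(t)>0$. The \emph{average redundancy} $\avR(E,P,n)$ is the expectation of the same quantity. By Lemma~\ref{lem-barron},
\begin{equation}\label{eq-negative}
\Ex\,\min\{0,\;|E(t)|+\log P(t)\}\geq-2 .
\end{equation}

\subsection{Tree straight-line programs and their binary coding}

A \emph{TSLP} $\G=(V,A_0,r)$ has a finite set $V$ of nonterminals of arbitrary ranks and a start nonterminal $A_0$ of rank $0$. The right-hand side $r(A)\neq x$ of a nonterminal $A$ of rank $i$ is a term over $\{f,a,x\}\cup V$ with exactly $i$ occurrences of $x$. From left to right, they stand for the arguments of $A$. The rules are acyclic, and every nonterminal is reachable from $A_0$. Thus each $A$ derives a pattern $\val(A)\ne x$, its \emph{value}, and $\G$ is a TSLP \emph{for} the tree $\val(A_0)$.

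The size $|\G|$ is the total number of nodes of all right-hand sides. List all occurrences of $a$ and of nonterminals in the right-hand sides, and delete one occurrence of each nonterminal other than $A_0$. The result is $\omega_\G$, and $H(\G)$ is its empirical entropy.

A TSLP is in \emph{normal form} \cite{HL17} if distinct nonterminals have distinct values and every right-hand side has one of the forms $A(\beta)$, $A(A'(x))$, $f(\beta,x)$, $f(x,\beta)$, where $\beta$ is $a$ or a nonterminal of rank $0$. (The numbering of nonterminals required in \cite{HL17} is obtained by a breadth-first search.) A \emph{compressor} $\psi$ is any mapping that assigns to each tree a normal form TSLP for it; we ignore the tree $a$. The \emph{minimal DAG} $\D_t$ is the TSLP with one nonterminal for each distinct subtree $f(s_1,s_2)$ of $t$ and right-hand sides $f(\beta_1,\beta_2)$. For both kinds of TSLPs we have $|\G|\le3|V|$, and our size agrees with that of \cite{HL17} up to a constant factor.

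In the \emph{derivation tree} of such a TSLP, the root is labelled $A_0$, and the children of a node labelled $A$ are the symbols from $V\cup\{a\}$ in $r(A)$. We \emph{prune} it by removing the proper descendants of every node whose label has occurred earlier in preorder. Each nonterminal then labels exactly one inner node, so the leaves of the pruned tree list $\omega_\G$ up to order.

We write $B$ both for the binary coding of normal form TSLPs \cite[Section~4.2]{HL17} and for that of minimal DAGs \cite[Section~II-C]{ZYK14}. Each is a prefix code, and in each case $B(\G)$ consists of
\begin{itemize}
\item the word $0^{|V|-1}1$,
\item $O(|\G|)$ further bits, and
\item $\lceil\log N\rceil$ bits, where $N$ is the number of distinct rearrangements of $\omega_\G$.
\end{itemize}
We set $E_\psi(t)=B(\psi(t))$ and $\Edag(t)=B(\D_t)$.

\begin{lemma}\label{lem-B}
For each of the two codings, with absolute constants:
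\begin{enumerate}[(i)]
\item $H(\G)-O(|\G|)\le|B(\G)|\le H(\G)+O(|\G|)$.
\item There is a scheme that describes $\G$ with at most $|B(\G)|-|\G|/6+O(1)$ bits.
\end{enumerate}
\end{lemma}

\begin{proof}
The multinomial coefficient $N$ satisfies $H(\G)-|\omega_\G|\log\ee\le\log N\le H(\G)$, which gives (i). For (ii), replace the initial word by the Elias code of $|V|$, whose length is at most $2\log|V|+1\le|V|/2+O(1)$.
\end{proof}

\section{Binomial tree sources}

Fix $p\in(0,1)$. Let $p_0=p$ and $p_1=q=1-p$, and let $p_{\min}$ and $p_{\max}$ be the smaller and the larger of these numbers. The binomial source $P_p$ is the leaf-centric source with
$$
\sigma(i,j)=\binom{i+j-2}{i-1}p^{i-1}q^{j-1}.
$$
We write $\Delta$ for the number $\Delta_p(n)$ from \eqref{eq-rate}. Dirichlet's approximation theorem provides $d\le\sqrt L$ with $\|d\alpha\|\le1/\sqrt L$, so
\begin{equation}\label{eq-dirichlet}
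1\le\Delta\le2\sqrt L .
\end{equation}
Moreover, $\Delta$ is bounded if $\alpha$ is rational and tends to infinity otherwise.

\subsection{Basic properties}

\begin{lemma}\label{lem-dom}
The source $P_p$ has the strong domination property, and $P_p(t)\le p_{\max}^{n/2-1}$ for all $t\in\T_n$.
\end{lemma}

\begin{proof}
For a context $c$ let $\kappa(c,N)=\sum_{t\in\T_N}P_p(c(t))$. The ratio $P_p(c(t))/P_p(t)$ depends only on $c$ and $|t|$, so it equals $\kappa(c,|t|)$. Put $\lambda=P_p$ on trees, $\lambda(x)=1$, and $\lambda(c)=\sum_{N\geq1}\kappa(c,N)$ for $c\ne x$. The three inequalities are then immediate.

For $n\geq1$, the sum $\sum_{c\in\cT_n}\kappa(c,N)$ is the expected number of subtrees of size $N$ in a random tree of size $N+n$. There are at most $n+1$ such subtrees, and there is none unless a child of the root has size at most $n$. The left child has size at most $n$ with probability $\Pr[\mathrm{Bin}(N+n-2,p)<n]$. These probabilities sum over $N$ to at most $n/p$, the expected waiting time for $n$ successes. The right child is symmetric. Hence $\sum_{c\in\cT_n}\lambda(c)\le(n+1)(n/p+n/q)$.

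At least $n/2-1$ nodes of $t$ have a subtree of size at least three. Each contributes a factor of at most $p_{\max}$ to $P_p(t)$, which gives the second claim.
\end{proof}

For a word $v$ with $i$ zeros and $j$ ones, let $\pi(v)=p^iq^j$ and $\mu_v=m\,\pi(v)$. For $t\in\T_n$, let $m_v$ be the number of internal nodes of $t[v]$, with $m_v=0$ if $v$ is not a node of $t$.

\begin{lemma}\label{lem-moments}
For all $v$ we have $\Ex[m_v(m_v-1)]\le\mu_v^2$ and $\Ex(m_v-\mu_v)^2\le K^2\mu_v$, where $K$ depends only on $p$.
\end{lemma}

\begin{proof}
Given $m_v$, the variable $m_{vb}$ is binomial with parameters $N=\max\{m_v-1,0\}$ and $p_b$. By induction this gives $\Ex\,m_v\le\mu_v$ and the first bound. Choose $K$ with $1+p_{\max}(K+1)^2\le K^2$. The second bound holds at the root. If it holds at $v$, then $\Ex(N-\mu_v)^2\le(K+1)^2\mu_v$, because $\Ex(N-m_v)^2=\Pr[m_v\geq1]\le\mu_v$. Therefore
$$
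\Ex(m_{vb}-\mu_{vb})^2=pq\,\Ex N+p_b^2\,\Ex(N-\mu_v)^2\le\mu_{vb}(1+p_b(K+1)^2)\le K^2\mu_{vb}.\qedhere
$$
\end{proof}

\subsection{The distribution of the predicted sizes}

For $y>0$, the words $v$ with $p_{\max}y<\mu_v\le y$ form a prefix-free set, so their values $\mu_v$ sum to at most $m$. Summing over such ranges yields, for $y\geq2$,
\begin{equation}\label{eq-sums}
\begin{gathered}
\sum_{\mu_v>y}1=O(m/y),\qquad\sum_{\mu_v>y}\mu_v^{-1}=O(m/y^2),\\
\sum_{1<\mu_v\le y}\mu_v=O(m\log y),\qquad\sum_{\mu_v\le1}\mu_v^2=O(m).
\end{gathered}
\end{equation}
For $1\le y<m$, let $U_y=\{v\mid\mu_v>y\}$, and let $W_y$ be the set of prefix-minimal words outside $U_y$. These are the inner nodes and the leaves of a Tunstall--Khodak parsing tree \cite{DS17}. We have
$$
p_{\min}y<\mu_w\le y\ \ (w\in W_y),\qquad\sum_{w\in W_y}\mu_w=m,\qquad|W_y|=|U_y|+1=\Theta(m/y).
$$

\begin{lemma}\label{lem-gauss}
For $1\le y\le\sqrt m$ there is a real number $i_0$ such that, whenever $p_{\min}y\le mp^iq^j\le\ee y$, the number of words with $i$ zeros and $j$ ones is at most
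$$
O\Big(\frac{m}{y\sqrt L}\Big)\cdot\exp\big(-\Omega(|i-i_0|/\sqrt L)\big).
$$
Moreover, $i+j=\Theta(L)$ and $i\alpha+j=\xi+O(1)$ for these pairs, where $\xi=\log(y/m)/\log q$.
\end{lemma}

\begin{proof}
The last sentence follows from $p^iq^j=q^{i\alpha+j}=\Theta(y/m)$. With $i_0=p\xi/(q+p\alpha)$ it gives
$$
i-p(i+j)=(q+p\alpha)(i-i_0)+O(1).
$$
Now apply \eqref{eq-local} to $\binom{i+j}{i}p^iq^j$ and divide by $p^iq^j$.
\end{proof}

The next two lemmas say that, at relative precision $1/\sqrt L$, the numbers $\mu_v$ of a given order of magnitude behave as if they took about $\Delta$ values.

\begin{lemma}\label{lem-spread}
Let $y\geq1$ and $1/\sqrt L\le\varepsilon\le1$. The number of words $v$ with $y\le\mu_v\le\ee^\varepsilon y$ is
$$
O\Big(\frac my\cdot\frac{\varepsilon\sqrt L}{\Delta}+\sqrt m\Big).
$$
\end{lemma}

\begin{proof}
For $y>\sqrt m$ use \eqref{eq-sums}. Let $y\le\sqrt m$, and consider the lattice
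$$
\Lambda=\{(i,\,L(i\alpha+j))\mid i,j\in\mathbb Z\}
$$
of determinant $L$. Distinct points of $\Lambda$ have $\ell_1$-distance at least $\min\{\Delta,L\}=\Delta$. A non-degenerate lattice triangle has area at least $L/2$. Hence the lattice points in an axis-parallel square of side $\sqrt L/2$ are collinear, and by \eqref{eq-dirichlet} there are at most $1+\sqrt L/\Delta\le3\sqrt L/\Delta$ of them.

The pairs $(i,j)$ with $y\le mp^iq^j\le\ee^\varepsilon y$ give lattice points in a horizontal strip of height $O(\varepsilon L)$. A section of width $\sqrt L$ of this strip is covered by $O(\varepsilon\sqrt L)$ squares, so it contains $O(\varepsilon L/\Delta)$ lattice points. Multiply by the bound of Lemma~\ref{lem-gauss} and sum over consecutive sections. The exponential factors form a convergent geometric series, and the claim follows.
\end{proof}

\begin{lemma}\label{lem-classes}
Let $1\le y\le\sqrt m$. The words in $W_y$ can be divided into classes such that $|\ln\mu_w-\ln\mu_{w'}|=O(1/\sqrt L)$ within each class, and the tuple of the classes of all $w\in W_y$ has empirical entropy $O(|W_y|\log(2\Delta))$.
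\end{lemma}

\begin{proof}
Choose integers $d\geq1$ and $d'$ such that $\theta=d\alpha-d'$ satisfies $d+L|\theta|=\Delta$. If $w$ has $i$ zeros and $j$ ones, let its class be the pair of integers
$$
\big(id'+jd,\ \lfloor(i-i_0)\theta\sqrt L\rfloor\big).
$$
We have $d(i\alpha+j)=id'+jd+i\theta$. So $i\alpha+j$ varies by at most $1/\sqrt L$ within a class, which proves the first claim.

Since $i=O(L)$, the first component equals $d\xi+O(d)+O(L|\theta|)$ and takes $O(\Delta)$ values. Each $i$ occurs with $O(1)$ values of $j$, so by Lemma~\ref{lem-gauss} the average of $|i-i_0|$ over $W_y$ is $O(\sqrt L)$. The second component therefore has average absolute value $O(\Delta)$. Describe the first component by a fixed-length code and the second by its sign and an Elias code. By Jensen's inequality the average length is $O(\log(2\Delta))$.
\end{proof}

\section{Lower bounds for tree compression with TSLPs}

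\subsection{The pieces of a TSLP}

Let $\G$ be a TSLP of arbitrary rank for $t$. We list $r(A_0)$ in preorder. Whenever we meet a nonterminal $A$ for the first time, we write in its place the listing of $r(A)$, produced recursively in the same way and enclosed in brackets. The remaining occurrences of nonterminals are the \emph{references}; let $Y_1,\ldots,Y_\ell$ be their labels in order. By acyclicity, the bracket of $A$ is closed before any reference to $A$.

We number the nonterminals by their opening brackets. The \emph{skeleton} is the listing with each reference replaced by $*$. It has a description of $O(|\G|)$ bits, and together with $Y_1,\ldots,Y_\ell$ it determines $\G$. Up to order, $(Y_1,\ldots,Y_\ell)$ is $\omega_\G$ without the letters $a$. So its empirical entropy is at most $H(\G)$.

If we start from $A_0$ and expand every nonterminal at its first occurrence only, we obtain a term whose nodes are the references and the occurrences of $f$ and $a$ in $\G$. Expanding the references then yields $t$. The nodes of $t$ produced by the $j$-th reference form the $j$-th \emph{piece}. It is a copy of $\val(Y_j)$ without the $x$-leaves, and we call its root $v_j$. The following two facts hold.
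\begin{enumerate}[(a)]
\item The pieces, and one singleton for each occurrence of $f$ or $a$ in $\G$, partition $t$ into at most $|\G|$ connected \emph{parts}. In particular, the $v_j$ are pairwise distinct.
\item The skeleton and $Y_1,\ldots,Y_{j-1}$ determine $v_j$, as well as the values of all nonterminals whose bracket is closed before the $j$-th reference.
\end{enumerate}
For (b), compute positions in $t$ along the listing. The root of $r(A)$ has the position of the first occurrence of $A$. The children of a symbol $f$ at position $v$ are at $v0$ and $v1$. The $i$-th argument of a nonterminal $A$ at position $v$ is at $vu$, where $u$ is the $i$-th $x$-leaf of $\val(A)$, and this value is known before the arguments are listed.

By (b), a decoder knows where a piece goes before it learns which piece it is. The next lemma measures what can be gained from this.

\begin{lemma}\label{lem-saving}
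Fix a distribution $P$ on $\T_n$, a number $M\geq1$, and a relation ``the pattern $s$ fits the word $v$''. Assume that for every $v$ there are at most $M$ words $v'$ such that some pattern fits both $v$ and $v'$. Let $J(\G)$ be the number of $j$ such that $\val(Y_j)$ fits $v_j$. With probability at least $1-1/n$, every TSLP $\G$ for $t$ satisfies
$$
H(\G)+C_0|\G|\ \geq\ -\log P(t)-L+J(\G)\log\frac{J(\G)}M ,
$$
where $C_0$ is an absolute constant and $0\log0=0$.
\end{lemma}

\begin{proof}
Call the references counted by $J=J(\G)$ \emph{fitting}. Let $\eta'(A)$ and $\eta''(A)$ be the numbers of fitting and of non-fitting references to $A$. We describe $\G$ as follows. A header of $O(|\G|)$ bits contains the skeleton, one bit per reference that tells whether it is fitting, and all numbers $\eta'(A),\eta''(A)$ in unary. Then we describe $Y_1,\ldots,Y_\ell$ one after the other.

A non-fitting reference to $A$ gets $\lceil\log(\ell/\eta''(A))\rceil$ bits. If the $j$-th reference is fitting, call $A$ a \emph{candidate} if its bracket is already closed and $\val(A)$ fits $v_j$. By (b) the decoder knows the candidates. If the $i$-th reference is a fitting reference to a candidate, then one pattern fits both $v_i$ and $v_j$. By (a) and the assumption, the numbers $\eta'(A)$ of all candidates thus sum to at most $M$. So $Y_j$ can be described with $\lceil\log(M/\eta'(Y_j))\rceil$ bits.

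The prefix code used in each step depends only on what has been decoded before. Hence we have a description scheme, and the length for $\G$ is
$$
O(|\G|)+\sum_A\Big(\eta'(A)\log\frac{\ell}{\eta'(A)}+\eta''(A)\log\frac{\ell}{\eta''(A)}\Big)-J\log\frac\ell M .
$$
Splitting each symbol of a tuple into two raises the empirical entropy by at most the length of the tuple. So the sum is at most $H(\G)+\ell$. Since $J\le\ell\le|\G|$, Lemma~\ref{lem-barron} with $y=L$ completes the proof.
\end{proof}

\begin{lemma}\label{lem-basic}
Let $P$ be a leaf-centric source with $\max_{t\in\T_n}P(t)\le2^{-\Omega(n)}$. With probability $1-O(1/n)$, every TSLP $\G$ for $t$ satisfies:
\begin{enumerate}[(i)]
\item $H(\G)+C_0|\G|\geq-\log P(t)-L$,
\item $|\G|=\Omega(n/L)$,
\item $|B(\G)|+\log P(t)\geq|\G|/7$, if $\G$ is in normal form or a minimal DAG.
\end{enumerate}
In particular, $\avR(E_\psi,P,n)=\Omega(1/\log n)$ for every compressor $\psi$.
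\end{lemma}

\begin{proof}
Lemma~\ref{lem-saving} with the empty relation gives (i). Together with $H(\G)\le|\G|\log|\G|$ this implies (ii). By Lemmas~\ref{lem-barron} and~\ref{lem-B}(ii), the left-hand side of (iii) is at least $|\G|/6-L-O(1)$ with probability $1-O(1/n)$, and this exceeds $|\G|/7$ by (ii). The last claim follows from (ii), (iii), and \eqref{eq-negative}.
\end{proof}

\subsection{Binomial tree sources}

The following theorem is a converse to the entropy bound \cite[Lemma~9]{HL17}.

\begin{theorem}\label{thm-entropy}
For every $p\in(0,1)$ there are constants $c,C>0$ such that, with probability $1-o(1)$ for $t\in\T_n$ drawn from $P_p$, every TSLP $\G$ for $t$, of any rank, satisfies
$$
H(\G)+C|\G|\ \geq\ -\log P_p(t)+c\,n\,\rho_p(n).
$$
\end{theorem}

\begin{proof}
Let $C=C_0+1$. Lemma~\ref{lem-basic} applies by Lemma~\ref{lem-dom}. Its parts (i) and (ii) prove the theorem for rational $\alpha$, and (i) covers all $\G$ with $|\G|\geq n\rho_p(n)$. So assume that $\alpha$ is irrational, whence $\Delta\to\infty$, and consider only TSLPs with
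\begin{equation}\label{eq-small}
|\G|<\frac nL\log(2\Delta).
\end{equation}
All estimates below are uniform in $\G$. Put
$$
y=L\,\Delta^{-1/4},\qquad\varepsilon=\sqrt{\Delta/L}.
$$
By \eqref{eq-dirichlet}, $y=\Omega(L^{7/8})$ and $1/\sqrt L\le\varepsilon=o(1)$. Call a pattern \emph{big} if it has a subtree without $x$ that has at least $y$ internal nodes. A piece is big if its pattern is.

\medskip\noindent
\emph{Step 1: the pieces that are not big contain $o(n)$ nodes.}
Let $W=W_{2y/p_{\min}}$, so that $2y<\mu_w=O(y)$ for $w\in W$. By Lemma~\ref{lem-moments}, the sum $\sum_{w\in W}|m_w-\mu_w|$ has expectation $O(n/\sqrt y)$. With probability $1-o(1)$ it is therefore at most $ny^{-1/4}$, and we assume this.

Call $w\in W$ \emph{regular} if $m_w\geq y$ and $t[w]$ does not contain the root of a part. If $m_w<y$, then $\mu_w\le2|m_w-\mu_w|$. The subtrees $t[w]$ are disjoint, so at most $|\G|$ of them contain the root of a part. Hence the values $\mu_w$ of the irregular $w$ sum to at most $2ny^{-1/4}+O(y|\G|)$, which is $o(n)$ by \eqref{eq-small}. It follows that the values $m_w$ of the regular $w$ sum to $m-o(n)$. So the regular subtrees contain all but $o(n)$ of the $2m+1$ nodes of $t$. Each regular subtree lies inside a single piece, and this piece is big.

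\medskip\noindent
\emph{Step 2: there are $\Omega(n/L)$ big pieces.}
We describe $t$ by the skeleton of $\G$ and, for each reference, a flag followed by one of two things. If the piece is big, we give the number of the nonterminal in $\lceil L\rceil$ bits. Otherwise we list its pattern in preorder, which takes at most six bits per node of the piece. This is a description scheme for trees. If there are $N$ big pieces, then by Step~1 and \eqref{eq-small} the description has length $N\lceil L\rceil+o(n)$. By Lemmas~\ref{lem-barron} and~\ref{lem-dom}, with probability $1-1/n$ all descriptions of $t$ have length $\Omega(n)$. Thus $N=\Omega(n/L)$.

\medskip\noindent
\emph{Step 3: few subtrees have an unexpected size.}
Call a node $u$ \emph{bad} if $m_u\geq y$ and $|\ln(m_u/\mu_u)|>\varepsilon$. By Lemma~\ref{lem-moments} and Markov's inequality, $u$ is bad with probability
$$
O\Big(\frac1{\varepsilon^2\mu_u}\Big)\text{ if }\mu_u>\frac y2,\qquad
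O\Big(\frac{\mu_u}{y^2}\Big)\text{ if }1<\mu_u\le\frac y2,\qquad
O\Big(\frac{\mu_u^2}{y^2}\Big)\text{ if }\mu_u\le1.
$$
By \eqref{eq-sums}, the expected number of bad nodes is
$$
O\Big(\frac{n}{\varepsilon^2y^2}+\frac{n\log y}{y^2}\Big)
=O\Big(\frac{n}{L\sqrt\Delta}+\frac{n\log L}{L^{7/4}}\Big)=o(n/L).
$$
So with probability $1-o(1)$ there are $o(n/L)$ bad nodes.

\medskip\noindent
\emph{Step 4: most big pieces fit their position.}
In every big pattern $s$ fix a node $u(s)$ whose subtree contains no $x$ and has $m(s)\geq y$ internal nodes. We say that $s$ \emph{fits} $v$ if $s$ is big, $\mu_v\geq y/2$, and
$$
\Big|\ln\frac{m(s)}{\pi(u(s))}-\ln\mu_v\Big|\le\varepsilon .
$$
Consider a big piece with pattern $s$ and root $v$. The node $u=v\,u(s)$ belongs to the piece, and the left-hand side above equals $|\ln(m_u/\mu_u)|$. If $u$ is not bad, then this is at most $\varepsilon$ and $\mu_v\geq\mu_u\geq\ee^{-\varepsilon}y\geq y/2$, so $s$ fits $v$. Since pieces are disjoint, Steps~2 and~3 give $J(\G)=\Omega(n/L)$.

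If a pattern fits both $v$ and $v'$, then $\mu_{v'}\geq y/2$ and $|\ln\mu_{v'}-\ln\mu_v|\le2\varepsilon$. By Lemma~\ref{lem-spread}, applied with $4\varepsilon$, the assumption of Lemma~\ref{lem-saving} holds with
$$
M=O\Big(\frac ny\cdot\frac{\varepsilon\sqrt L}\Delta+\sqrt n\Big)=O\Big(\frac nL\,\Delta^{-1/4}\Big).
$$
Hence $J(\G)\log(J(\G)/M)=\Omega(\frac nL\log\Delta)$, and Lemma~\ref{lem-saving} proves the theorem.
\end{proof}

\begin{corollary}\label{cor-lower}
For every $p\in(0,1)$ there is $c'>0$ such that, for all large $n$, we have $\avR(E_\psi,P_p,n)\geq c'\rho_p(n)$ for every compressor $\psi$, and $\avR(\Edag,P_p,n)\geq c'\rho_p(n)$.
\end{corollary}

\begin{proof}
Let $\G$ be $\psi(t)$ or $\D_t$, and let $Z=|B(\G)|+\log P_p(t)$. Outside an event of probability $o(1)$ that does not depend on $\psi$, Theorem~\ref{thm-entropy} and Lemma~\ref{lem-B}(i) give $Z+O(|\G|)\geq cn\rho_p(n)$, and Lemma~\ref{lem-basic}(iii) gives $|\G|\le7Z$. Hence $Z=\Omega(n\rho_p(n))$ with probability $1-o(1)$. Now use \eqref{eq-negative}.
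\end{proof}

For irrational $\alpha$ we have $n/L=o(n\rho_p(n))$. In this case Theorem~\ref{thm-entropy} and \eqref{eq-negative} give the bound $\Omega(\rho_p(n))$ also for every prefix-free encoder that computes a TSLP $\G$ of size $O(n/\log n)$, of any rank, and spends at least $H(\G)-O(|\G|)$ bits on it.

\section{Matching upper bounds}

\subsection{A compressor}

The compressor $\psi_0$ cuts the tree into blocks of logarithmic size, as do tree covering \cite{FM14} and the algorithm in \cite{GHJLN17}. What matters here is that the cuts follow a rigid rule, so that few bits are lost on their locations.

Let $k=4\max\{1,\lfloor L/64\rfloor\}$. A tree is \emph{large} if its size is at least $k$, and \emph{small} otherwise. A large tree $f(s_1,s_2)$ is a \emph{bottom}, \emph{unary}, or \emph{branching} tree if none, one, or both of $s_1,s_2$ are large. Contexts $f(s,x)$ and $f(x,s)$ are called \emph{elementary}.

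A unary tree can be written uniquely as $e_j(\cdots e_1(s')\cdots)$, where $s'$ is a bottom or branching tree and the $e_i$ are elementary contexts of size less than $k$. We divide the \emph{chain} $e_1,\ldots,e_j$ into groups, starting at $e_1$ and closing a group as soon as its total size is at least $k$. The composition of a closed group is a \emph{full} context. The composition of the leftover $e_i$ is the \emph{remainder}; it has size less than $k$ and may be $x$.

We use a nonterminal $\nt s$ with value $s$ for every tree or context $s\notin\{a,x\}$, and we put $\nt a=a$. The rules are:
\begin{itemize}
\item $\nt s\to\nt c(\nt{s'})$, if $s=c(s')$ is a unary tree and $c$ is the composition of the last non-empty group of its chain;
\item $\nt{f(s_1,s_2)}\to\nt{f(s_1,x)}(\nt{s_2})$ for all other trees;
\item $\nt{f(s,x)}\to f(\nt s,x)$ and $\nt{f(x,s)}\to f(x,\nt s)$;
\item $\nt{e(c)}\to\nt e(\nt c(x))$, if $e$ is elementary and $c\neq x$ is a context.
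\end{itemize}
The TSLP $\psi_0(t)$ consists of the nonterminals reachable from $\nt t$. It is in normal form. Its derivation tree has $O(n)$ nodes and can be built from the subtree sizes of $t$. If we label its nodes by the form of their right-hand side, then two nodes have the same value exactly if they have equal subtrees. Hence $\psi_0(t)$ is computable in linear time by sharing equal subtrees \cite{DST80}.

If $t$ has $b$ branching nodes, then it has $b+1$ bottom subtrees and $2b+1$ maximal chains, namely one (possibly empty) above each bottom or branching node. The \emph{blocks} of $t$ are the bottom subtrees together with the full contexts and the remainders other than $x$ of these chains. They partition the non-branching nodes. Each block has size less than $2k$, there are $O(n/k)$ blocks, and every small subtree of $t$ lies inside one block.

\begin{lemma}\label{lem-blocks}
We have $|\psi_0(t)|=O(n/L)$. If the blocks of $t$ are described in one scheme with total length $S$, then $|E_{\psi_0}(t)|\le S+O(n/L)$. The constants are absolute.
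\end{lemma}

\begin{proof}
Let $\G=\psi_0(t)$, with derivation tree $T$. The blocks correspond to a set $Z$ of nodes that meets every path from the root to a leaf of $T$ exactly once. There are $O(n/k)$ nodes in or above $Z$. All nodes in or below $Z$ have values of size less than $2k$, and there are at most $3^{4k}\le\sqrt n$ such trees and contexts. This proves the size bound.

We now describe the values of the leaves of the pruned derivation tree, using a flag to distinguish two cases. At most $2\sqrt n$ leaves lie strictly below $Z$, and we write out their values with $O(k)$ bits each. For any other leaf we describe the portion of $T$ between this node and $Z$. This takes $O(1)$ bits per node for the form of its rule, plus the given descriptions of the blocks. These portions are disjoint, so the total length is $S+O(n/L)$. Distinct symbols have distinct values, hence $H(\G)\le S+O(n/L)$. Now apply Lemma~\ref{lem-B}(i).
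\end{proof}

By the size bound, the general guarantee of \cite[Theorem~2]{HL17} applies to $\psi_0$ as well.

\subsection{Binomial tree sources}

\begin{theorem}\label{thm-upper}
For every $p\in(0,1)$ and $E\in\{E_{\psi_0},\Edag\}$ we have $R(E,P_p,n)=O(\rho_p(n))$.
\end{theorem}

\begin{proof}
Let $y=\gamma k$, where the absolute constant $\gamma\in(0,1)$ is chosen below, and let $U=U_y$ and $W=W_y$. Thus $|W|=O(n/L)$. Fix $t\in\T_n$. For $w\in W$ let $t_w=t[w]$ if $w$ is a node of $t$, and $t_w=a$ otherwise. We call $w$ small or large according to $t_w$.

\medskip\noindent
\emph{Step 1: the code length.}
We claim that there is an absolute constant $C_1$, independent of $\gamma$, such that for every positive function $Q$ on trees with sum at most $1$,
\begin{equation}\label{eq-length}
|E(t)|\le\sum_{w\text{ small}}-\log Q(t_w)+C_1\sum_{w\text{ large}}m_w+O(n/L).
\end{equation}
Describe a pattern in preorder over the alphabet $\{f,a,x,*\}$, where $*$ stands for a tree $s$ and is followed by a description of $s$ of length $\lceil-\log Q(s)\rceil$.

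For $E_{\psi_0}$ we describe the blocks in this way, using $*$ for each small subtree $t[w]$ with $w\in W$. Every other node of $t$ belongs to $U$ or to a large $t_w$. So \eqref{eq-length} follows from Lemma~\ref{lem-blocks}.

For $\Edag$, note that $t$ has at most $|U|+\sqrt n+\sum_{w\text{ large}}m_w$ distinct subtrees, which bounds $|\D_t|/3$. The derivation tree of $\D_t$ is $t$ itself, and the leaves of the pruned tree are the roots of disjoint subtrees of $t$. We describe these subtrees, using $*$ for the small $t[w]$ that they contain. Any other node in them belongs to $U$, to a large $t_w$, or to a small $t[w]$ that is the first occurrence of its shape. The last case concerns $O(k\sqrt n)$ nodes. This bounds $H(\D_t)$, and Lemma~\ref{lem-B}(i) gives \eqref{eq-length}.

We now fix $\gamma=2^{-C_1}/(2\ee)$.

\medskip\noindent
\emph{Step 2: the probability of $t$.}
The binomial coefficients in $P_p(t)$ telescope to $P_p(t)=m!\prod_v\pi(v)/m_v$, where $v$ ranges over the internal nodes. Apply this formula to $t$ and to each $t_w$, and recall that $\sum_w\mu_w=m$. This gives
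$$
P_p(t)=\frac{m!\,\ee^m}{m^m}\prod_{v\in U,\ m_v\geq1}\frac{\mu_v}{m_v}\ \prod_{w\in W}\Pi_w,
\qquad\text{where }\ \Pi_w=\ee^{-\mu_w}\frac{\mu_w^{m_w}}{m_w!}\,P_p(t_w).
$$
The first factor is $O(\sqrt m)$. Call $w\in W$ \emph{light} if $m_w<\mu_w/2$, and let $N$ be the number of light words. A node $v\in U$ with $m_v\geq\mu_v/4$ contributes at most $2$ to the logarithm of the middle product. If $1\le m_v<\mu_v/4$, then the values $\mu_w$ of the light words below $v$ sum to at least $\mu_v/2$. So there are at least $\mu_v/(2y)$ such words. We distribute the contribution of $v$, which is at most $\log\mu_v$, evenly among them. The values $\mu_v$ of the proper ancestors of a word $w$ exceed $y$ and grow geometrically. Hence $w$ receives at most $\sum_v2y\log(\mu_v)/\mu_v=O(\log y)$ in total. We obtain
\begin{equation}\label{eq-prob}
\log P_p(t)\le\sum_{w\in W}\log\Pi_w+O(N\log y)+O(n/L).
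\end{equation}

\noindent
\emph{Step 3: the choice of $Q$.}
Take the classes from Lemma~\ref{lem-classes}. For a class $\chi$, let $|\chi|$ be its cardinality and let $\mu_\chi$ be the value $\mu_w$ of one of its members. Every $w\in\chi$ satisfies $|\mu_w-\mu_\chi|=O(y/\sqrt L)=O(\sqrt y)$. Define
$$
Q(s)=P_p(s)\sum_\chi\frac{|\chi|}{|W|}\cdot\frac1{6\sqrt y}\exp\Big(-\frac{\big||s|-1-\mu_\chi\big|}{2\sqrt y}\Big).
$$
Summing first over the trees of each size shows that $\sum_sQ(s)\le1$. Let $z_w=|m_w-\mu_w|/\sqrt y$. Since $p_{\min}y<\mu_w\le y$, the estimate \eqref{eq-local} gives $\Pi_w\le O(y^{-1/2})\,\ee^{-z_w}P_p(t_w)$. So for $w\in\chi$,
\begin{equation}\label{eq-smallw}
-\log Q(t_w)+\log\Pi_w\le\log\frac{|W|}{|\chi|}-\frac{z_w}2+O(1).
\end{equation}
If $w$ is large, then $m_w\geq k/2$, and therefore
\begin{equation}\label{eq-largew}
\Pi_w\le(\ee\mu_w/m_w)^{m_w}\le(2\ee\gamma)^{m_w}=2^{-C_1m_w}.
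\end{equation}
Add \eqref{eq-length} and \eqref{eq-prob}, using \eqref{eq-smallw} for small $w$ and \eqref{eq-largew} for large $w$. A light word is small and has $z_w\geq p_{\min}\sqrt y/2$, so the terms $-z_w/2$ absorb $O(N\log y)$. By Lemma~\ref{lem-classes} we are left with
$$
|E(t)|+\log P_p(t)\le\sum_\chi|\chi|\log\frac{|W|}{|\chi|}+O(n/L)=O\Big(\frac nL\log(2\Delta)\Big).\qedhere
$$
\end{proof}

Recall that an irrational $\alpha$ is a \emph{Liouville number} if for every $\tau$ there are infinitely many $d$ with $\|d\alpha\|\le d^{-\tau}$.

\begin{corollary}\label{cor-arith}
For every fixed $p\in(0,1)$, both $\min_\psi\avR(E_\psi,P_p,n)$ and $\min_\psi R(E_\psi,P_p,n)$ are $\Theta(\rho_p(n))$, and so are both redundancies of $\Edag$. Moreover:
\begin{enumerate}[(i)]
\item If $\alpha$ is rational, then $\rho_p(n)=\Theta(1/\log n)$.
\item If $\alpha$ is irrational, then $\limsup_{n\to\infty}\rho_p(n)\log n/\log\log n=1/2$.
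\item We have $\rho_p(n)=\Theta(\log\log n/\log n)$ if and only if $\alpha$ is irrational and not a Liouville number. This is the case for almost all $p$ and for all rational $p\ne1/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first statement combines Corollary~\ref{cor-lower} and Theorem~\ref{thm-upper}, and (i) is clear.

The upper bound in (ii) is \eqref{eq-dirichlet}. If $N$ is a large denominator of a convergent of $\alpha$, then $\|d\alpha\|>1/(2N)$ for all $1\le d<N$ \cite{Khi64}. For $L=N^2$ this gives $\Delta\geq\sqrt L/2$.

For (iii), if $\|d\alpha\|\geq cd^{-\tau}$ for all $d$, then $\Delta\geq(cL)^{1/(\tau+1)}$. If instead $\|d\alpha\|\le d^{-\tau}$ for an integer $\tau$, then $\Delta\le L^{1/\tau}+1$ for $L=d^\tau$. This proves the equivalence. The Liouville numbers form a null set, and $p\mapsto\alpha$ is a diffeomorphism.

Finally, let $p\neq1/2$ be rational. Then $p$ and $q$ have the same reduced denominator, so $p^d=q^{d'}$ with $d,d'\geq1$ would force $d=d'$ and $p=q$. Thus $\alpha$ is irrational. By the theorem on linear forms in logarithms \cite[Theorem~3.1]{Bak75}, there is $\tau$ such that $|d\ln p-d'\ln q|\geq\max\{|d|,|d'|,2\}^{-\tau}$ for all integers $d,d'$ for which the left-hand side is non-zero. So $\alpha$ is not a Liouville number.
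\end{proof}

\begin{example}
The optimal rate is $\Theta(1/\log n)$ for $p=1/2$ and for $p=(\sqrt5-1)/2$, where $q=p^2$. It is $\Theta(\log\log n/\log n)$ for $p=1/3$ and for $p=0.618$.
\end{example}

\subsection{Monotone leaf-centric tree sources}

We finally show that the factor $\log\log n$ can always be avoided for the sources of \cite[Theorem~3]{HL17}. The total weights of the different kinds of blocks may be as large as a power of $k$, but these powers cancel.

\begin{theorem}\label{thm-monotone}
For every monotone leaf-centric source $P$ we have $R(E_{\psi_0},P,n)=O(1/\log n)$, with an absolute constant.
\end{theorem}

\begin{proof}
Let $h=k/2$ and define
$$
\nu(j)=\sigma(j,h)+\sigma(h,j)\quad(1\le j<k),\qquad\Gamma=\sum_{j<k}j\,\nu(j).
$$
The function $\nu$ is non-increasing. For small $s$, give the elementary contexts the weights $\kappa(f(s,x))=\sigma(|s|,h)P(s)$ and $\kappa(f(x,s))=\sigma(h,|s|)P(s)$. Those of size $j$ have total weight $\nu(j)$. Extend $\kappa$ multiplicatively to compositions, with $\kappa(x)=1$. If $t$ has $b$ branching nodes, then monotonicity gives
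\begin{equation}\label{eq-product}
P(t)\le\sigma(k,k)^b\prod_sP(s)\prod_c\kappa(c),
\end{equation}
where $s$ ranges over the $b+1$ bottom subtrees and $c$ over the full contexts and the $2b+1$ remainders. Note that $\sigma(k,k)\le\nu(k-1)\le4\Gamma/k^2$.

If the smaller child of a bottom tree has size $j$, then the size of the other child is at least $h$ and lies in $\{k-j,\ldots,k-1\}$. Hence the values $P(s)$ of all bottom trees sum to at most $\Gamma$. All trees of size $k$ are bottom trees, so $\Gamma\geq1$.

For the contexts, let $z=2^{-24/k}$ and $\Phi=\sum_{j<k}\nu(j)z^j$. By monotonicity,
$$
\sum_{j\le k/4}\nu(j)\le\sum_{j\le h/2}\big(\sigma(j,h+1-j)+\sigma(h+1-j,j)\big)\le1
$$
and $\sum_{j\le k/4}j\nu(j)\geq\Gamma/16$. Also $\sum_{j>k/4}\nu(j)\le4\Gamma/k$. We have $z^j\le1/64$ for $j\geq k/4$, and by convexity $z^j\le1-2j/k$ for $j\le k/4$. Together these bounds give
$$
\Phi\le1-\frac{\Gamma}{8k}+\frac{\Gamma}{16k}=1-\frac\Gamma{16k}.
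$$
So the total weight of all possible remainders is at most $z^{-k}\sum_{i\geq0}\Phi^i\le2^{28}k/\Gamma$. The closed groups form a prefix-free set of sequences of elementary contexts $e$, and $\sum_e\kappa(e)z^{|e|}=\Phi\le1$. Therefore $\sum_c\kappa(c)z^{|c|}\le1$ over all full contexts $c$, and their total weight is at most $z^{-2k}=2^{48}$.

Define $Q(s)=P(s)/(3\Gamma)$ for bottom trees, $Q(c)=\kappa(c)\Gamma/(3\cdot2^{28}k)$ for remainders, and $Q(c)=\kappa(c)/(3\cdot2^{48})$ for full contexts. Then $Q$ has sum at most $1$. Both $b$ and the number of full contexts in $t$ are at most $n/k$. Dropping the factors $Q(x)\le1$, we get from \eqref{eq-product}
$$
P(t)\le2^{O(n/k)}\Big(\frac\Gamma{k^2}\Big)^b\,\Gamma^{b+1}\Big(\frac k\Gamma\Big)^{2b+1}\prod_{\text{blocks }s}Q(s)
=k\,2^{O(n/k)}\prod_{\text{blocks }s}Q(s).
$$
If $P(t)>0$, the blocks thus have descriptions of total length at most $-\log P(t)+O(n/L)$. Lemma~\ref{lem-blocks} completes the proof.
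\end{proof}

\begin{example}
The binary search tree model $\sigma(i,j)=1/(i+j-1)$ and the uniform distribution on $\T_n$ are monotone sources \cite{MNSW21}, and in both every tree has probability $2^{-\Omega(n)}$. By Theorem~\ref{thm-monotone} and Lemma~\ref{lem-basic}, the best redundancy of an encoder $E_\psi$ for these sources is $\Theta(1/\log n)$, on average and in the worst case.
\end{example}

\section{Future research}

We have not determined the leading constants in Corollary~\ref{cor-arith}. We also leave open whether Theorem~\ref{thm-monotone} extends to the monotone depth-centric sources of \cite[Theorem~4]{HL17}. Finally, the loss identified in Theorem~\ref{thm-entropy} comes from coding nonterminals without regard to their position. It would be interesting to know whether conditioning each nonterminal on a bounded number of its neighbours is enough to reach $O(1/\log n)$ for all binomial sources.

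\begin{thebibliography}{99}

\bibitem{Bak75} A.~Baker. \emph{Transcendental Number Theory}. Cambridge University Press, 1975.

\bibitem{Bar85} A.~R. Barron. \emph{Logically Smooth Density Estimation}. PhD thesis, Stanford University, 1985.

\bibitem{DST80} P.~J. Downey, R.~Sethi, and R.~E. Tarjan. Variations on the common subexpression problem. \emph{J. ACM}, 27(4), 1980.

\bibitem{DS17} M.~Drmota and W.~Szpankowski. Redundancy of lossless data compression for known sources by analytic methods. \emph{Found. Trends Commun. Inf. Theory}, 13(4):277--417, 2016.

\bibitem{FM14} A.~Farzan and J.~I. Munro. A uniform paradigm to succinctly encode various families of trees. \emph{Algorithmica}, 68(1), 2014.

\bibitem{FRV10} P.~Flajolet, M.~Roux, and B.~Vall\'ee. Digital trees and memoryless sources: from arithmetics to analysis. In \emph{Proc. AofA 2010}, DMTCS Proceedings, 2010.

\bibitem{GHJLN17} M.~Ganardi, D.~Hucke, A.~Je\.z, M.~Lohrey, and E.~Noeth. Constructing small tree grammars and small circuits for formulas. \emph{J. Comput. Syst. Sci.}, 86, 2017.

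\bibitem{GHLS19} M.~Ganardi, D.~Hucke, M.~Lohrey, and L.~Seelbach Benkner. Universal tree source coding using grammar-based compression. \emph{IEEE Trans. Inf. Theory}, 65(10), 2019.

\bibitem{Gan18} M.~Ga\'nczorz. Entropy bounds for grammar compression. arXiv:1804.08547, 2018.

\bibitem{HL17} D.~Hucke and M.~Lohrey. Universal tree source coding using grammar-based compression. arXiv:1701.08785, 2017.

\bibitem{Khi64} A.~Ya. Khinchin. \emph{Continued Fractions}. University of Chicago Press, 1964.

\bibitem{KY00} J.~C. Kieffer and E.-H. Yang. Grammar-based codes: a new class of universal lossless source codes. \emph{IEEE Trans. Inf. Theory}, 46(3), 2000.

\bibitem{KY02} J.~C. Kieffer and E.-H. Yang. Structured grammar-based codes for universal lossless data compression. \emph{Commun. Inf. Syst.}, 2(1), 2002.

\bibitem{KYS09} J.~C. Kieffer, E.-H. Yang, and W.~Szpankowski. Structural complexity of random binary trees. In \emph{Proc. ISIT 2009}.

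\bibitem{MNSW21} J.~I. Munro, P.~K. Nicholson, L.~Seelbach Benkner, and S.~Wild. Hypersuccinct trees -- new universal tree source codes for optimal compressed tree data structures and range minima. arXiv:2104.13457, 2021.

\bibitem{SLW} L.~Seelbach Benkner, M.~Lohrey, and S.~Wagner. Average case analysis of leaf-centric binary tree sources. arXiv:1804.10396.

\bibitem{ZYK14} J.~Zhang, E.-H. Yang, and J.~C. Kieffer. A universal grammar-based code for lossless compression of binary trees. \emph{IEEE Trans. Inf. Theory}, 60(3), 2014. arXiv:1304.7392.

\end{thebibliography}

\end{document}
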